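# Distributionally Robust Augmentation Can Turn Class Imbalance into Bias: A Tight Worst-Case Rate for Unrestricted Two-Class Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Augmentation (DRA) addresses Class-Conditional Distribution (CCD) shift with class-wise Wasserstein penalties, and its generalization bound does not depend on model capacity. We determine how far the resulting guarantee can be improved. We consider two classes on $[0,1]^m$, $m\ge5$, with bounded Lipschitz log-odds, $N$ tail instances and at least $3N$ head instances. The DRA objective, with cross-entropy and squared Euclidean cost, is minimized over all measurable classifiers. Its worst-case excess balanced error has exact order $N^{-1/(2m)}$, even with oracle choices of both multipliers and of a post-hoc logit adjustment. A histogram achieves $N^{-1/(m+2)}$ on the same problems. The lower bound uses an $N$-dependent singular distribution on which imbalance skews the sampling noise, and the robust objective converts this zero-mean noise into a systematic drift of the logit.

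## 1 Introduction

In long-tailed recognition, the empirical distribution of a tail class is a poor estimate of its true distribution. Li et al. (2024) call this CCD shift and propose DRA, which trains against perturbations of class $j$ penalized by a multiplier $\lambda_j$. Their generalization bound holds for all classifiers at once, with a remainder of order $\lambda_jN_j^{-1/m}$ for a class with $N_j$ instances in dimension $m$.

Such a bound could be very loose for the classifier that is actually trained. Sampling noise has mean zero, so one expects much of it to cancel. Any remaining bias against the tail might be removed by class-aware multipliers or by logit adjustment, both of which Li et al. use.

We show that these remedies fail in the worst case. For Lipschitz log-odds, the stated remainder gives excess balanced error $O(N^{-1/(4m)})$. A standard transport estimate doubles this exponent. Our main result is that no further improvement is possible.

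For two classes, cross-entropy, squared Euclidean cost, $m\ge5$ and imbalance ratio at least 3, our contributions are the following.

- We show that zero-mean CCD shift can carry a transport current with nonzero mean.
- We construct, for each large $N$, one problem on which every near-minimizer of the unrestricted DRA objective has excess balanced error $\Omega(N^{-1/(2m)})$ with high probability. This holds simultaneously for all multipliers and all logit adjustments.
- We deduce that unrestricted DRA needs order $\epsilon^{-2m}$ tail instances for worst-case excess error $\epsilon$, although order $\epsilon^{-(m+2)}$ suffice for a histogram.

## 2 Related Works

### 2.1 Guarantees for Wasserstein robust learning

Capacity-free guarantees go back to Mohajerin Esfahani & Kuhn (2018). DRA extends the penalized objective of Sinha et al. (2017) to class-wise multipliers. Faster rates are known when the model class is controlled (Gao, 2023; Azizian et al., 2023), including near-minimax rates for norm-constrained networks (Liu et al., 2025). Our result shows that the robust objective cannot replace such control.

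### 2.2 Robust training over all classifiers

Bhagoji et al. (2019) and Pydi & Jog (2020) bound adversarial risk by matching the classes through optimal transport. García Trillos & García Trillos (2025) develop the duality for general losses. Our inequality (3) is an instance of this idea. Morris et al. (2026) bound the distance from empirical adversarial minimizers to the Bayes classifier under non-degenerate densities.

### 2.3 Suboptimality of empirical minimizers

Empirical risk minimization can be suboptimal on large classes (Birgé & Massart, 1993). For least squares on convex classes, Kur et al. (2023) show under mild assumptions that bias is responsible. Peng (2026) proves that adversarial regression is suboptimal when the prescribed attack radius is large, owing to a bias in the population objective. The bias that we construct comes from sampling, and our bound survives optimal tuning. We know of no earlier lower bound that matches the capacity-free guarantee for the clean risk of the optimally tuned minimizer.

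## 3 Class-Conditional Distribution Shift Can Carry a Current

### 3.1 Problem setup

Class 1 is the head and class 2 is the tail. We observe $N_j$ independent instances from $P_j$, with empirical distribution $\hat P_j$, and write $N=N_2\le N_1$. Let $\mathcal P_m$ consist of the pairs $(P_1,P_2)$ on $[0,1]^m$ with $dP_2/dP_1=e^{f^*}$ for some 1-Lipschitz $f^*:\mathbb R^m\to[-1,1]$.

A classifier is a Borel logit $f:\mathbb R^m\to\mathbb R$, and it predicts the tail where $f>0$. Post-hoc logit adjustment (Menon et al., 2021) replaces $f$ by $f-\tau$. Write $\nu(g)=\int g\,d\nu$, $\ell_1(t)=\log(1+e^t)$ and $\ell_2(t)=\log(1+e^{-t})$. The balanced error and balanced cross-entropy are

$$R_{bal}(f)=\tfrac12\big[P_1(f>0)+P_2(f\le0)\big],\qquad R_{ce}(f)=\tfrac12\sum_jP_j(\ell_j\circ f).$$

Their excesses over the Bayes values are $\mathcal E_{bal}$ and $\mathcal E_{ce}$. The DRA objective (Li et al., 2024, Eq. 6) is

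$$F(f)=\tfrac12\sum_j\hat P_j(Q_jf),\qquad Q_jf(x)=\sup_{z\in\mathbb R^m}\big\{\ell_j(f(z))-\lambda_j|z-x|^2\big\}.$$

Put $\lambda=\min(\lambda_1,\lambda_2)$. We call $\hat f$ a *near-minimizer* if

$$F(\hat f)\le\inf_fF(f)+\min(1,\lambda)N^{-1/3}.$$

This includes every exact minimizer, and every network that comes this close to the unrestricted optimum.

### 3.2 Quantifying the current

Take two neighboring atoms at which the classes are equally likely. Let $\xi$ and $\xi'$ be the surpluses of head over tail at the left and right atom, after re-weighting the classes. Opposite surpluses can be matched to each other. The net head mass that moves to the right is

$$\varphi=\min(\xi_+,\xi'_-)-\min(\xi_-,\xi'_+)=\operatorname{median}(\xi,0,-\xi').$$

**Proposition 1.** *Let $\beta=1/100$ and $\rho\ge2$. Let $X,X',\rho Y,\rho Y'$ be independent Poisson variables with means $\beta^2,\beta,\rho\beta^2,\rho\beta$. Put $\xi=Y-X$ and $\xi'=Y'-X'$. Then $E\xi=E\xi'=0$, but*

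$$J_0:=\beta^4/4\le E\varphi\le\beta^2.$$

Here $\rho$ plays the role of the imbalance ratio. For $\rho=1$ the surpluses are symmetric and $E\varphi=0$. The proof is in Appendix A.1.

## 4 The Worst-Case Rate of Distributionally Robust Augmentation

### 4.1 What the capacity-free bound gives

Both parts of the next proposition use standard arguments, which we give in Appendix A.2. Constants depend only on $m$.

**Proposition 2.** *Let $m\ge5$ and $(P_1,P_2)\in\mathcal P_m$.*

*(a) If $N^{1/m}\le\lambda_j\le N_j^{1/m}$ for $j=1,2$, every measurable choice of near-minimizer satisfies $E\,\mathcal E_{ce}\le CN^{-1/m}$ and $E\,\mathcal E_{bal}\le CN^{-1/(2m)}$.*

*(b) A histogram rule satisfies $E\,\mathcal E_{bal}\le CN^{-1/(m+2)}$.*

### 4.2 A matching lower bound

**Theorem 3.** *For each $m\ge5$ there is $c>0$ with the following property. For all large $N$ there is a pair $(P_1,P_2)\in\mathcal P_m$ such that, with probability $1-o(1)$ uniformly in $N_1\ge3N$,*

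$$\mathcal E_{bal}(\hat f-\tau)\ge cN^{-1/(2m)},\qquad \mathcal E_{ce}(\hat f-\tau)\ge cN^{-1/m}$$

*simultaneously for all $\lambda_1,\lambda_2>0$, all corresponding near-minimizers $\hat f$, and all $\tau\in\mathbb R$.*

The proof occupies Appendices A.3–A.8. We first describe the idea informally, with $h\asymp N^{-1/m}$.

**Currents in series.** We place many copies of the two-atom system between parallel plates at spacing of order $h$. Each layer carries the same mean current. Moving against the logit is rewarded in the dual of the matching problem, so the objective decreases when the logit drops by order $\lambda h^2$ across every layer.

**Accumulation of bias.** The drops add up until the curvature of the loss stops them. Over $w$ layers, curvature costs $(w\lambda h^2)^2$ per unit mass, while the gain is of order $\lambda h^2$. The resulting logit error is of order $h\sqrt\lambda$. A separate oversmoothing effect gives error $\sqrt h$ whenever $\lambda\le1/h$, so no multiplier does better than $\sqrt h$.

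**Quiet plates.** The plates are sampled too, and their noise could hide the current. We build each plate as a tree that thickens exponentially toward its root. Its noise can then be transported at an arbitrarily small cost per two-atom system.

### 4.3 Discussion with prior works

**Relation to class-aware robustness.** Li et al. tune $\lambda_j\propto N_j^{\beta}$ over the exponent and the scale on a validation set. Theorem 3 covers every such choice, even one made with knowledge of the true distributions. By Proposition 2, a common multiplier already attains the best worst-case order.

**Relation to logit adjustment.** Li et al. attribute the empirical suboptimality of Fisher-consistent adjustment to CCD shift. In our example the bias has opposite signs in different regions, so no constant adjustment removes it.

**Relation to ratchets.** The conversion of unbiased noise into directed transport is familiar in physics (Reimann, 2002). We use no result from that literature.

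## 5 Conclusion

In our two-class setting, the capacity-free argument behind DRA gives the exact worst-case rate once its transport estimate is sharpened. A better guarantee needs an additional assumption on the model class, the optimizer or the distribution.

The example is singular, depends on $N$, and has very small constants. It concerns near-global minimizers, so it does not conflict with the gains that Li et al. observe in finite training runs. We do not determine the rate for balanced samples or for regular densities.

## A Proofs

The constants $c,C>0$ depend only on $m$ and may change between lines. "With high probability" means with probability $1-o(1)$ as $N\to\infty$, uniformly in $N_1\ge3N$. For finite measures of equal mass, $W_2^2$ is the minimal cost $\int|x-y|^2$ of a coupling.

**Lemma 4** (Fournier & Guillin, 2015, Theorem 1). *If $m\ge5$ and $P_j$ is supported in $[0,1]^m$, then $EW_2^2(\hat P_j,P_j)\le CN_j^{-2/m}$.*

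The next lemma is a version for trees of the inequality of Peyre (2018). Our trees are finite and rooted, and their edges are mapped isometrically onto segments of $\mathbb R^m$. Images of edges may overlap. Measures and sample points live on the abstract tree, and $W_2$ is computed between their images.

**Lemma 5** (Transport on a tree). *Let $\nu,\nu'$ have equal mass on a tree, with $\nu'\ge p(x)\,dx$ for a positive density $p$. Let $Z(x)$ be the $(\nu-\nu')$-mass of the subtree descending from $x$. Then $W_2^2(\nu,\nu')\le4\int Z^2/p\,dx$.*

*Proof.* For smooth $\phi$ we have $(\nu-\nu')(\phi)=\int\phi'Z\,dx$, where the derivative is taken away from the root. Thus $\nu_t=(1-t)\nu'+t\nu$ solves the continuity equation with flux $Z$ along the edges.

Since $\nu_t\ge(1-t)p\,dx$, the velocity $v_t$ satisfies $\|v_t\|^2_{L^2(\nu_t)}\le(1-t)^{-1}\int Z^2/p$. By Jensen's inequality, mapping to $\mathbb R^m$ does not increase this norm. A narrowly continuous solution of the continuity equation satisfies $W_2(\nu_0,\nu_1)\le\int_0^1\|v_t\|_{L^2(\nu_t)}dt$ (Ambrosio et al., 2008, Theorem 8.3.1). Finally, $\int_0^1(1-t)^{-1/2}dt=2$. □

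### A.1 Proof of Proposition 1

Let $\rho Y$ be Poisson with mean $\rho s$. On $\{Y>1/2\}$ the count $k=\rho Y$ is at least 2, so $k^2\le2k(k-1)$. Hence $E[Y^2;Y>1/2]\le2s^2$, which gives

$$P(Y>1/2)\le8s^2,\qquad E[Y;Y>1/2]\le4s^2.$$

On the event $\{X=0,\ X'\ge1,\ Y\le1/2,\ Y'\le1/2\}$ we have $\min(\xi_+,\xi'_-)=Y$. Therefore

$$E\min(\xi_+,\xi'_-)\ge(1-\beta^2)\,\beta(1-\tfrac\beta2)\,\beta^2(1-4\beta^2)\,(1-8\beta^2)\ge\beta^3(1-\tfrac\beta2-13\beta^2).$$

Splitting according to whether $X'=0$, we also have

$$E\min(\xi_-,\xi'_+)\le P(X\ge1)\,E\xi'_+\le\beta^2(\beta e^{-\beta}+4\beta^3)\le\beta^3(1-\beta+5\beta^2).$$

The difference is at least $\beta^4(1/2-18\beta)\ge J_0$. For the upper bound, $E\varphi\le E\xi_+\le\beta^2$. □

### A.2 Proof of Proposition 2

Let $\bar P=(P_1+P_2)/2$. The excess error is at most twice the $L^1(\bar P)$ error of the predicted posterior. Pinsker's inequality therefore gives

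$$\mathcal E_{bal}(f)^2\le2\,\mathcal E_{ce}(f).\tag{1}$$

(a) Integrating $\ell_j(f(z))\le Q_jf(x)+\lambda_j|z-x|^2$ over an optimal coupling gives the bound underlying Theorem 3 of Li et al.:

$$R_{ce}(f)\le F(f)+\tfrac12\sum_j\lambda_jW_2^2(\hat P_j,P_j).$$

Since $\ell_j\circ f^*$ is 1-Lipschitz, $Q_jf^*\le\ell_j\circ f^*+1/(4\lambda_j)$. Using $F(\hat f)\le F(f^*)+N^{-1/3}$ and Lemma 4,

$$E\,\mathcal E_{ce}(\hat f)\le C\sum_j\big(\lambda_jN_j^{-2/m}+\lambda_j^{-1}\big)+N^{-1/3}\le CN^{-1/m}.$$

The second bound follows from (1).

(b) Divide $[0,1]^m$ into $k^m$ equal cubes $I$, and predict the tail on $I$ when $\hat P_2(I)>\hat P_1(I)$. Put $\psi=\tanh(f^*/2)$, and put $\hat\psi=(\hat P_2-\hat P_1)(I)/(2\bar P(I))$ on $I$. The excess error is at most $\bar P(|\psi-\hat\psi|)$.

The mean of $\hat\psi$ on $I$ is the $\bar P$-average of $\psi$ on $I$. The Lipschitz property and Cauchy–Schwarz thus bound the expected excess by $\sqrt m/(2k)+(k^m/N)^{1/2}$. Take $k=\lceil N^{1/(m+2)}\rceil$. □

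### A.3 Comparison tools

Fix a reference logit $\gamma\in[-1,1]$ and set

$$\pi_2=\frac{e^\gamma}{1+e^\gamma},\qquad\pi_1=1-\pi_2,\qquad\kappa=\pi_1\pi_2,\qquad\frac1\Lambda=\frac1{\pi_1\lambda_1}+\frac1{\pi_2\lambda_2}.$$

Then $\pi_j\ge1/4$, $1/6\le\kappa\le1/4$ and $\lambda/8\le\Lambda\le\lambda$.

The function $D(t)=\ell_1(\gamma+t)-\ell_1(\gamma)-\pi_2t$ is convex, satisfies $0\le D(t)\le t^2/8$, and has $D''\ge1/10$ on $[-1,1]$. Hence $D(t)\ge\min(t^2,|t|)/20$, and

$$D(t)+\varepsilon t\ge-5\varepsilon^2\qquad\text{for }|\varepsilon|\le1/20.\tag{2}$$

For a classifier $f$, put $q_j=\pi_j(Q_jf-\ell_j(\gamma))\ge-1$. The function $\pi_1\ell_1+\pi_2\ell_2$ is minimized at $\gamma$. Evaluating both suprema at the minimizer of $\pi_1\lambda_1|z-x|^2+\pi_2\lambda_2|z-y|^2$ gives

$$q_1(x)+q_2(y)\ge-\Lambda|x-y|^2.\tag{3}$$

Evaluating them at $z=x$ gives, with $t=f(x)-\gamma$,

$$q_1(x)\ge\kappa t+\pi_1D(t),\qquad q_2(x)\ge-\kappa t+\pi_2D(t).\tag{4}$$

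Our distribution will consist of separated *components*. On a given component, let $\hat\mu_2=N\hat P_2$ and $\hat\mu_1=Ne^\gamma\hat P_1$, and define

$$G(f)=\hat\mu_1(q_1)+\hat\mu_2(q_2).$$

The instances in this component contribute $G(f)/(2N\pi_2)$ to $F(f)$, up to a term independent of $f$.

**Lemma 6** (A competitor). *Let $v$ be defined on a component, with $|v|\le A$ and $|v(x)-v(y)|\le\Lambda\kappa^{-1}e^{-A}|x-y|^2$. There is a classifier $f^\circ$ with $|f^\circ-\gamma|\le A$ and*

$$G(f^\circ)\le\kappa(\hat\mu_1-\hat\mu_2)(v)+(\hat\mu_1+\hat\mu_2)(v^2)/8.$$

*Proof.* Let $a_1=\lambda_1e^{-A}/\pi_2$ and $a_2=\lambda_2e^{-A}/\pi_1$, so that $1/a_1+1/a_2=\kappa e^A/\Lambda$. Define

$$\bar v(z)=\min\Big\{A,\ \inf_x\big[v(x)+a_1|z-x|^2\big]\Big\}.$$

The hypothesis gives $|v(x)-v(y)|\le a_1|z-x|^2+a_2|z-y|^2$. Hence, for every $x$ in the component and every $z$,

$$v(x)-a_2|z-x|^2\le\bar v(z)\le v(x)+a_1|z-x|^2.$$

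On $[\gamma-A,\gamma+A]$ we have $0<\ell_1'\le\pi_2e^A$ and $0<-\ell_2'\le\pi_1e^A$. For $f^\circ=\gamma+\bar v$, both suprema are therefore attained at $z=x$. So (4) holds with equality on the component, and the bound follows. □

The *Poissonized sample* uses the first $\mathrm{Poisson}(N_j)$ terms of the same i.i.d. sequences, still with weights $1/N_j$. Let $T=\log N$.

**Lemma 7** (Localization). *With high probability, the following holds for all multipliers and all near-minimizers $\hat f$. Let $f$ be $\hat f$ clipped to $[-T,T]$. Suppose that a component is at distance at least $r$ from the rest of the support, and that $\lambda r^2>4(T+1)$. Then*

$$G(f)\le G(f^\circ)+8N^{2/3}\qquad\text{whenever }|f^\circ|\le T.$$

*This holds for both the original and the Poissonized sample.*

*Proof.* Clipping increases each loss by at most $e^{-T}=1/N$. On classifiers bounded by $T$, losses lie in $[0,T+1]$. By Chebyshev's inequality for the Poisson sample sizes, Poissonization changes $F$ on these classifiers by at most $N^{-1/3}$, with high probability. So $f$ minimizes either objective among them up to $4N^{-1/3}$.

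For these classifiers, only points $z$ with $|z-x|<r/2$ matter in $Q_j$. Replace $f$ by $f^\circ$ on the open $r/2$-neighborhood of the component. This changes the objective by exactly $(G(f^\circ)-G(f))/(2N\pi_2)$. □

Clipping preserves signs. From now on, $f$ denotes the clipped near-minimizer.

### A.4 The construction

Let $d=m-1$, and let $\eta\le J_0/28$ be a fixed power of two. With the constant $C_0=C_0(m)$ from Step 3 of A.5, set

$$g=\frac{16C_0}{\eta^2},\quad K=17e^{4g},\quad b=\frac\eta{78K},\quad c_0=\frac{J_0b}{16},\quad H=\frac{160}{c_0},\quad\gamma_0=\frac{c_0}4.$$

Two more constants, $B$ and $c_1$, are fixed in A.6 and A.7. Let $h=C_hN^{-1/m}$, where the large constant $C_h$ is chosen last. Let $R$ and $n$ be the largest powers of two with $2Rh\le1$ and $n\le h^{-1/2}/10$, and put $M=R^d$.

A component *of type $(\mu,\gamma)$* carries $P_2=\mu/N$ and $P_1=e^{-\gamma}\mu/N$. After Poissonization, $\hat\mu_2$ and $\rho\hat\mu_1$ are independent Poisson processes with intensities $\mu$ and $\rho\mu$, where $\rho=e^{-\gamma}N_1/N$. We will always have $|\gamma|\le0.4$, so $\rho\ge2$.

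Plates and stacks are described in units of $h$.

**Plates.** A plate lies in a hyperplane $\{x_1=\text{const}\}$. It has $M$ *ports*, which are atoms of mass $s\ge16$ at the lateral positions $2\{0,\dots,R-1\}^d$. They are the leaves of the tree that joins the center of each dyadic block of ports to the center of its parent block. At level $i\ge0$ this tree has $M2^{-id}$ edges, each of length $2^i\sqrt d$.

Let $S(x)$ be the mass of the subtree descending from $x$, including its ports. Working up from the leaves, give each level-$i$ edge the density

$$p(x)=\frac{g2^{-i/2}}{2^i\sqrt d}\,S(x).$$

Thus $S$ grows by the factor $\exp(g2^{-i/2})$ along the edge. Since $\sum_i2^{-i/2}<4$ and $d\ge3$,

$$\mu(\text{plate})\le sMe^{4g},\qquad\int\frac Sp\,dx=\sum_iM2^{-id}\frac{d\,4^i}{g2^{-i/2}}\le\frac{4dM}g.\tag{5}$$

The second bound does not depend on $s$.

**Stacks.** A stack of length $w$ and sign $\sigma\in\{\pm1\}$ has plates at $x_1=3k$ for $k=0,\dots,w$. Plate 0 has $s=Hw$, and the other plates have $s=16$.

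Between each pair of facing ports on plates $k$ and $k+1$, place a *gate*: two atoms at $x_1=3k+1$ and $x_1=3k+2$. Their masses are $(\beta^2,\beta)$ if $\sigma=1$ and $(\beta,\beta^2)$ if $\sigma=-1$.

**Components.** For each sign $\sigma$ we use the following.

1. For each power of two $w\in[1/\eta,n]$, a *stack component*. It consists of $n$ stacks of length $w$ and sign $\sigma$, placed along the first axis with gaps of $w$ units. Its logit is $\gamma=\sigma\gamma_0/w$.
2. A *lattice* of atoms with $\mu$-mass 16 and spacing $Bh$, filling a slab of thickness $1/10$. Its logit is $\gamma=\sigma\sqrt h$.
3. Two *segments*, with amplitudes $\alpha=c_1\sqrt h$ and $\alpha=\log^{-2}N$.

A segment is parallel to the first axis, has length $10\alpha$, and has a marked endpoint $z$. Let $\nu=(\delta_z+2\,\mathrm{Unif})/100$, and let $\psi$ increase affinely from $-\alpha$ at $z$ to $3\alpha$ at the other end. The segment carries $P_1=(1+\sigma\psi)\nu$ and $P_2=(1-\sigma\psi)\nu$.

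The stacks and lattices have total $\mu$-mass at most $Ch^{-m}$, with $C$ independent of $C_h$. Choose $C_h$ to make this at most $N/8$. A final atom receives the remaining mass of each class, which is at least $1/2$.

A stack component has $|P_1-P_2|$-mass at most $CnM/N\le C\sqrt h$. The two long segments, of amplitude $\log^{-2}N$, have opposite net surpluses. Consequently,

$$|P_1-P_2|(\text{complement of the two long segments})\le C\sqrt h\log N.\tag{6}$$

In particular, the logit of the final atom is $o(1)$.

**Placement.** Put the components in disjoint slabs orthogonal to the first axis. Pad each stack component on both sides by $|\gamma|+h^{1/3}$, and each of the seven other components by $1/50$. The stacks have total thickness at most $16n^2h\le0.16$, and their padding totals at most $8\gamma_0+o(1)$. So everything fits in $[0,1]^m$.

On each component the logit is a 1-Lipschitz function of $x_1$. Extending it linearly to zero across the padding shows that $(P_1,P_2)\in\mathcal P_m$.

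Say that $f$ *fails with sign $\sigma$* if

$$|P_2-P_1|\big(\{\sigma f^*>0,\ \sigma f<0\}\big)\ge c\sqrt h.$$

### A.5 Intermediate multipliers

**Lemma 8.** *With high probability, whenever $1/h<\lambda\le b\eta^2/h^2$, every near-minimizer fails with both signs.*

*Proof.* Since $b/(4n^2)\le100bh\le h$, there is a power of two $w\in[1/\eta,n]$ with $b/4<\lambda h^2w^2\le b$. Fix $\sigma$ and consider the corresponding stack component, with the Poissonized sample. Lemma 7 applies with $r=h^{1/3}$.

We work in units of $h$, so the multipliers become $h^2\lambda_j$ and

$$b/32\le\Lambda w^2\le b.\tag{7}$$

Let $V=nwM$ be the number of gates. At a gate, let $\xi,\xi'$ be the masses of $\hat\mu_1-\hat\mu_2$ at its left and right atom. Define $\varphi$ as in Section 3.2, and put

$$\chi=|\varphi-\xi|+|\varphi|+|\varphi+\xi'|,\qquad\bar\chi=E\chi.$$

The median minimizes this sum, so $\bar\chi\le E|\xi|+E|\xi'|\le1$. Exchanging the two atoms changes the sign of $\varphi$. Proposition 1 therefore gives $E\varphi=\sigma J$ with $J_0\le J\le\beta^2$.

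We show that a drifting logit lowers $G$ by about $\Lambda(\bar\chi+J)$ per gate. We then show that gaining much more than $\Lambda\bar\chi$ per gate forces errors at the ports.

**Step 1: a drifting competitor.** Put $u=\sigma k$ on plate $k$. Associate the numbers $\varphi-\xi$, $\varphi$, $\varphi+\xi'$ with the three unit steps through a gate, from left to right. Since $\varphi$ is a median, one of them is zero, another is nonnegative, and the third is nonpositive. Let $u$ increase by $\sigma$, $-1$ and $+1$ on these steps, respectively. The increments sum to $\sigma$, as required.

Let $a,a'$ be the atoms of a gate between plates $k$ and $k+1$. Summation by parts gives

$$\xi u(a)+\xi'u(a')=\chi+\sigma\varphi+\sigma k\xi+\sigma(k+1)\xi'.$$

Consequently

$$U:=(\hat\mu_1-\hat\mu_2)(u)=\sum_{\text{gates}}(\chi+\sigma\varphi)+\sigma\sum_{\text{stacks}}\sum_{k=1}^wkX_k,\tag{8}$$

where $X_k$ is the $(\hat\mu_1-\hat\mu_2)$-mass of plate $k$ and its adjacent gate atoms. Each $X_k$ is centered, so $EU=(\bar\chi+J)V$.

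We claim that $|u(x)-u(y)|\le|x-y|^2$ on the component. All first coordinates are integers, and there are three cases.

- In one stack, if either point lies on a plate or both have the same lateral position, the difference is at most $|x_1-y_1|$.
- For other pairs in one stack, the difference is at most $|x_1-y_1|+2$, and the lateral distance is at least 2.
- In different stacks, the difference is at most $2w+2\le w^2$, and the distance is at least $w$.

Also $|u|\le2w$, and $u=0$ on plate 0. Apply Lemma 6 with $A=12w\Lambda\le12b$ and $v=-\Lambda\kappa^{-1}e^{-A}u$. This gives

$$G(f^\circ)\le-\Lambda e^{-A}U+18\Lambda^2w^2\mathcal M,\tag{9}$$

where $\mathcal M$ is the $(\hat\mu_1+\hat\mu_2)$-mass outside the plates with index 0.

**Step 2: a lower bound on $G(f)$.** We match the classes using the current $\varphi$, which we switch off gradually in the last $\eta w$ layers. Put

$$\theta_k=\min\Big\{1,\frac{w-k}{\eta w}\Big\}\quad(0\le k\le w),\qquad\theta_{-1}=0,\qquad\delta_k=\sigma J(\theta_{k-1}-\theta_k).$$

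Then $\delta_0=-\sigma J$. On the *last plates*, those with $w-\eta w<k\le w$, we have $\delta_k=\sigma J/(\eta w)$. All other $\delta_k$ vanish.

In a gate between plates $k$ and $k+1$, call $\xi-\theta_k\varphi$ and $\xi'+\theta_k\varphi$ the *residuals* of its atoms. Let $\mathcal C$ be the sum over all gates of

$$|\xi-\theta_k\varphi|+\theta_k|\varphi|+|\xi'+\theta_k\varphi|.$$

Each term is at most $\chi+3(1-\theta_k)|\varphi|$, so $E\mathcal C\le(\bar\chi+3\eta)V$.

Consider a port $z$ of mass $s$ on plate $k$. Let $y_1(z)$ and $y_2(z)$ be the sums of the negative and positive parts, respectively, of the residuals adjacent to $z$. Define

$$r_z=\min_j\hat\mu_j(\{z\}),\qquad e_1(z)=\frac{r_z}4+(\delta_k)_+\frac{r_z}{Er_z},\qquad e_2(z)=\frac{r_z}4+(\delta_k)_-\frac{r_z}{Er_z}.$$

We have $s\ge Er_z\ge s-2\sqrt s\ge s/2$, so $e_j(z)\le r_z$. Moreover, $E(y_2-y_1)=\delta_k=E(e_1-e_2)$. Hence

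$$s'=s-Ee_j(z)-Ey_j(z)$$

does not depend on $j$. It is positive, since $Ee_j\le s/4+1$ and $Ey_j\le1$.

Let $\nu_j$ be $\hat\mu_j$ with the mass $e_j(z)$ removed from each port. Let $\nu_j'$ equal $\hat\mu_j$ on the gate atoms, $p\,dx$ on the tree edges, and $s'+y_j(z)$ on the ports.

The measures $\nu_1'$ and $\nu_2'$ have a coupling of cost $\mathcal C$. It matches mass $\theta_k|\varphi|$ between the two atoms of each gate, matches each residual with its share of $y_1$ or $y_2$ at the adjacent port, and leaves everything else in place. This is feasible because $\varphi$ lies between $0$ and $\xi$, and between $0$ and $-\xi'$. Every move has length 1.

On each plate, let $Z$ be the subtree mass of $\nu_j-\nu_j'$. Summing over both classes and all plates, put

$$\mathcal T=\sum\int Z^2/p\,dx,\qquad\mathcal Z=\sum|Z(\text{root})|.$$

Let $L=4\Lambda/\eta$ and $\tilde q_j(y)=\inf_x\{q_j(x)+L|x-y|^2\}$. Then $-1\le\tilde q_j\le q_j\le T+1$. By (3) and the inequality

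$$|x-x'|^2\le(1+\eta)|y-y'|^2+\tfrac4\eta\big(|x-y|^2+|x'-y'|^2\big),$$

we have $\tilde q_1(y)+\tilde q_2(y')\ge-(1+\eta)\Lambda|y-y'|^2$. The coupling above therefore gives

$$\sum_j\nu_j'(\tilde q_j)\ge-(1+\eta)\Lambda\mathcal C.$$

On each plate, add mass $|Z(\text{root})|$ at the root to the lighter of $\nu_j$ and $\nu_j'$. This leaves $Z$ unchanged elsewhere. Lemma 5 and the definition of $\tilde q_j$ then give

$$\sum_j\nu_j(q_j)\ge\sum_j\nu_j'(\tilde q_j)-4L\mathcal T-(T+1)\mathcal Z.$$

Finally, apply (4) to the removed masses $e_j(z)$. With $t_z=f(z)-\gamma$ and $\varepsilon_z=4\kappa\delta_k/Er_z$, we obtain

$$G(f)\ge\frac14\sum_zr_z\big[D(t_z)+\varepsilon_zt_z\big]-(1+\eta)\Lambda\mathcal C-\frac{16\Lambda}\eta\mathcal T-(T+1)\mathcal Z.\tag{10}$$

**Step 3: concentration.** The quantities $U,\mathcal M,\mathcal C,\mathcal T,\mathcal Z$ and $r_z$ depend on the component and the sample, but not on $f$ or the multipliers.

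On one plate, the port masses $\hat\mu_j(\{z\})-e_j(z)-y_j(z)-s'$ of $\nu_j-\nu_j'$ are centered. They are independent of each other and of the edge samples, because they involve disjoint sets of atoms.

A Poisson variable with mean $s$ has fourth central moment $3s^2+s$, and $|r_z-s|\le\sum_j|\hat\mu_j(\{z\})-s|$. So these port masses have fourth moments at most $Cs^2$. Summing the independent centered terms in a subtree gives $EZ(x)^4\le CS(x)^2$, with an absolute constant.

By Minkowski's inequality and (5), the contribution of one stack to $\mathcal T$ has $L^2$ norm at most $C_0wM/(2g)$. Here $C_0$ depends only on $m$, and not on $g$ or $H$. The contribution of one stack to $\mathcal Z$ has $L^2$ norm at most $Cw\sqrt M$.

For each other sum in the following display, the contribution of one stack has $L^2$ norm at most $CwM$. For $U$ this follows from (8), $EX_k^2\le CM$ and $w\le\sqrt M$. The $n$ stacks are independent. Chebyshev's inequality thus gives, with probability $1-O(1/n)$,

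$$U\ge(\bar\chi+J-\eta)V,\qquad\mathcal M\le3KV,\qquad\mathcal C\le(\bar\chi+4\eta)V,\qquad\mathcal T\le\frac{C_0V}g,\qquad\mathcal Z\le\frac{CV}{\sqrt M},$$

$$\sum_{\text{plates }0}r_z\le2HV,\qquad\sum_{\text{last plates}}r_z\le17\eta V,\qquad\sum_{\text{last plates}}r_z^2\le CV.$$

There are $O(\log N)$ stack components. With high probability these bounds hold on all of them.

**Step 4: many ports have the wrong sign.** By (7), (9) and the choice of $b$,

$$G(f^\circ)\le-(\bar\chi+J-\eta-24b-54Kb)\Lambda V\le-(\bar\chi+J-2\eta)\Lambda V.$$

In (10) we have $(1+\eta)\mathcal C\le(\bar\chi+9\eta)V$ and $16\mathcal T/\eta\le\eta V$. Moreover, $\Lambda\ge ch$, $\sqrt M\ge ch^{-2}$ and $\Lambda V\ge cM\ge cN^{4/5}$. So both $(T+1)\mathcal Z$ and $8N^{2/3}$ are at most $\eta\Lambda V$ for large $N$. Lemma 7 now yields

$$\sum_zr_z\big[D(t_z)+\varepsilon_zt_z\big]\le-4(J-14\eta)\Lambda V\le-\frac{c_0V}{w^2}.\tag{11}$$

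We bound three parts of the left side from below.

- On the plates with index 0, $|\varepsilon_z|\le2/(Hw)$. By (2), these ports contribute at least $-40V/(Hw^2)=-c_0V/(4w^2)$.
- Ports with $\delta_k=0$ contribute a nonnegative amount.
- On the last plates, $0<\sigma\varepsilon_z\le1/(20\eta w)$. The ports there with $\sigma f(z)\ge0$ have $\sigma t_z\ge-\gamma_0/w$. They contribute at least $-\gamma_0V/w^2=-c_0V/(4w^2)$.

Let $\mathcal W$ be the set of remaining ports, namely those on the last plates with $\sigma f(z)<0$. By (11), they contribute at most $-c_0V/(2w^2)$. By (2), this forces $\sum_{\mathcal W}r_z\ge c_0\eta^2V$. Cauchy–Schwarz then gives $|\mathcal W|\ge cV$.

Each port in $\mathcal W$ has $\sigma f^*>0$ and $|P_2-P_1|$-mass at least $c/(wN)$. Their total mass is at least $cnM/N\ge c\sqrt h$. □

### A.6 Large multipliers

**Lemma 9.** *With high probability, whenever $\lambda>b\eta^2/h^2$, every near-minimizer fails with both signs.*

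*Proof.* Consider the lattice of sign $\sigma$, with the Poissonized sample. It has $n'\asymp N$ atoms. For an atom $z$, put

$$L_z(t)=\sum_j\pi_j\hat\mu_j(\{z\})\ell_j(t).$$

Call $z$ *misleading* if $\hat\mu_1(\{z\})\in[8,24]$ and $\hat\mu_2(\{z\})$ equals $0$ when $\sigma=1$, or $100$ when $\sigma=-1$. These events are independent, and each has probability at least an absolute constant $p_0>0$. With high probability, at least $p_0n'/2$ atoms are misleading and the total mass of $\hat\mu_1+\hat\mu_2$ is at most $33n'$.

At a misleading atom, $\sigma L_z'(0)\ge1$ and $0\le L_z''\le31$. Hence $L_z(t)\ge\inf L_z+1/62$ whenever $\sigma t\ge0$.

Choose $T_0$ with $33e^{-T_0}\le p_0/500$, and choose $B$ with $b\eta^2B^2>4(T_0+1)$. On the Voronoi cell of $z$, let $f^\circ$ be a minimizer of $L_z$ over $[-T_0,T_0]$. Leaving a cell costs more than any loss of $f^\circ$, so $Q_jf^\circ(z)=\ell_j(f^\circ(z))$. Clipping at $T_0$ increases a loss by at most $e^{-T_0}$. Lemma 7 therefore gives

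$$\sum_z\big[L_z(f(z))-\inf L_z\big]\le33e^{-T_0}n'+8N^{2/3}\le p_0n'/250.$$

So at least $p_0n'/4$ misleading atoms have $\sigma f(z)<0$. Each has $\sigma f^*>0$ and $|P_2-P_1|$-mass at least $c\sqrt h/N$. □

### A.7 Small multipliers

Here we use the original sample and the reference logit $\gamma=0$.

Consider a segment of sign $+1$ with marked endpoint $z$. The tail is the Bayes label at $z$, and $(P_2-P_1)(\{z\})=\alpha/50$. The segment as a whole has a head surplus of $\alpha/50$.

Let $\nu_1,\nu_2$ be measures on the segment that differ from $P_1,P_2$ by at most $\alpha/1000$ on every subinterval. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical measures qualify with high probability. Let $\Delta$ be the total mass of $\nu_1-\nu_2$. For large $N$,

$$\alpha/100\le\Delta\le\alpha/25\le\nu_1(\{z\}),\qquad W_2^2(\nu_1-\Delta\delta_z,\nu_2)\le C\alpha^4.\tag{12}$$

For the last bound, apply Lemma 5 to compare each measure with the multiple of $\nu$ that has the same mass. In each comparison $|Z|\le C\alpha$, the density is at least $c/\alpha$, and the length is $10\alpha$. The constant in (12) is absolute. For sign $-1$, the same statements hold with the classes exchanged.

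**Lemma 10.** *With high probability, whenever $\log^2N\le\lambda\le1/h$, every near-minimizer fails with both signs.*

*Proof.* Use the segment of sign $+1$ and amplitude $\alpha=c_1\sqrt h$, and apply (12) to the empirical measures. Suppose that $f(z)\ge0$. Then $q_1(z)\ge0$ by (4), so (3) and (12) give $G(f)/N\ge-C\lambda\alpha^4$.

The constant classifier $f^\circ=-\Delta$ has $G(f^\circ)/N\le-\Delta^2/4+\Delta^2/8$. Lemma 7, with $r=1/50$, gives

$$\frac{\alpha^2}{80000}\le C\lambda\alpha^4+8N^{-1/3}\le Cc_1^2\alpha^2+o(\alpha^2).$$

This is false for a small absolute constant $c_1$. Hence $f(z)<0$, and $f$ fails with sign $+1$. The argument for sign $-1$ is symmetric. □

**Lemma 11.** *Let $z_\pm$ be the marked endpoints of the segments with signs $\pm1$ and amplitude $\alpha=\log^{-2}N$. With high probability, whenever $\lambda<\log^2N$, every near-minimizer satisfies $\hat f(z_+)<\hat f(z_-)$.*

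*Proof.* Let $\Delta=\alpha/50$. Match the population measures on the two segments by (12). Elsewhere, leave their common mass in place and use (6). This gives

$$W_2^2(P_1-\Delta\delta_{z_+},\,P_2-\Delta\delta_{z_-})\le C\alpha^4+C\sqrt h\log N\le C\alpha^4.$$

With high probability, the same bound holds for $\hat P_j$ in place of $P_j$. Indeed, the subtracted atoms are available by (12), and $W_1(\hat P_j,P_j)\le\alpha^4$ by Lemma 4 and Markov's inequality. On the cube $W_2^2\le\sqrt m\,W_1$, and $W_1$ depends only on the difference of two measures. The triangle inequality gives the claim.

Suppose that $\hat f(z_+)\ge\hat f(z_-)$, and define $q_j$ from $\hat f$. By (4), $q_1(z_+)+q_2(z_-)\ge0$. By (3),

$$F(\hat f)-\log2=\hat P_1(q_1)+\hat P_2(q_2)\ge-C\lambda\alpha^4.$$

Put $s=\min(\alpha/100,\,10^{-4}\lambda)$. Let $f^\circ=-s$ on the $1/100$-neighborhood of the segment of sign $+1$, and $f^\circ=0$ elsewhere. Crossing the boundary of this neighborhood costs at least $10^{-4}\lambda$ and gains at most $s$. So $Q_jf^\circ=\ell_j\circ f^\circ$ on the sample. The empirical head surplus on the segment is at least $\alpha/100$, whence

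$$F(f^\circ)-\log2\le-\frac{\alpha s}{400}+\frac{s^2}8\le-\frac{\alpha s}{800}.$$

Near-minimality gives $\alpha s/800\le C\lambda\alpha^4+\lambda N^{-1/3}$. Since $\lambda<1/\alpha$, we have $s/\lambda\ge c\alpha^2$. Thus $c\alpha^3\le C\alpha^4+N^{-1/3}$, which is false for large $N$. □

### A.8 Proof of Theorem 3

The events in Lemmas 8–11 do not depend on the multipliers, and their four ranges cover all $\lambda>0$. We work on their intersection. Recall that $\mathcal E_{bal}$ is half the $|P_2-P_1|$-mass of the set where the prediction differs from the Bayes label.

If $\lambda\ge\log^2N$, then $\hat f$ fails with both signs. For $\tau\ge0$, the classifier $\hat f-\tau$ errs on $\{f^*>0,\hat f<0\}$. For $\tau\le0$, it errs on $\{f^*<0,\hat f>0\}$. In both cases $\mathcal E_{bal}(\hat f-\tau)\ge c\sqrt h$.

If $\lambda<\log^2N$, Lemma 11 shows that no threshold gives both $z_+$ and $z_-$ their Bayes labels. Then $\mathcal E_{bal}(\hat f-\tau)\ge1/(100\log^2N)\ge c\sqrt h$.

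Since $h\asymp N^{-1/m}$, this proves the bound on balanced error. The bound on cross-entropy follows from (1). □
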